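# The Price of Cheap Joins in Key Trees without Relocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tree-based group key management, a join or a withdrawal renews as many keys as the depth of the member concerned. For a fixed range of declared withdrawal probabilities, Sakai and Yamamoto gave an algorithm that makes joins cheaper and keeps the average depth within a constant of the entropy. We determine how much further this can go in a binary key tree with $n$ members, when withdrawals and joins alternate and nobody is relocated. For equal declared probabilities and worst-case withdrawals, we find the exact trade-off for deterministic schemes, and show that their algorithm is Pareto optimal for infinitely many $n$. Randomization gains at most a constant number of keys per join: under an explicit random withdrawal law, an online scheme with average depth $\log n+r$ pays at least $\log n-\log(r+1)-12$ keys per join in the long run. If instead withdrawals follow the declared probabilities, and these have bounded ratio, the joining cost can be halved, and the least sum of the two costs is $(1.44\ldots)\log n+O(1)$.

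## I. Introduction

A group that communicates under a shared secret key must replace that key whenever its membership changes. The Logical Key Hierarchy [1], [2] places the members at the leaves of a tree of keys, so that a change affects only one path. Poovendran and Baras [3] related the average withdrawal cost to the entropy of the withdrawal probabilities. Since moving members causes further key renewals, Selçuk and Sidhu [4] proposed insertion rules that leave the present members in place.

Sakai and Yamamoto [5] proved that one of these rules is asymptotically optimal, and modified it to account for the cost of joining. In their simulations, the modification saves up to about one key per join. Their bound on its *redundancy*, the excess of the average depth over the entropy, contains a term of order $1/P_{\min}$, where $P_{\min}$ is the smallest withdrawal probability. This seems a high price for a small saving.

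In this paper, we show that the price is unavoidable unless the server can rely on the law of the withdrawals. We consider binary trees without relocation in which withdrawals and joins alternate, as in the simulations of [5]. For equal declared probabilities, our results are as follows.

- Against worst-case withdrawals, we determine exactly the long-run joining cost that a deterministic scheme needs for each bound on the average depth. For infinitely many group sizes, neither cost of the Sakai–Yamamoto algorithm can be lowered without raising the other (Theorems 1 and 2).
- Under one explicit withdrawal law, independent of the scheme, every randomized online scheme with redundancy $r$ has long-run joining cost at least $\log n-\log(r+1)-12$ (Theorem 3). Thus, for large $s$, saving $s$ keys per join costs a redundancy of order $2^s$. For $r=o(\log n)$, a similar law rules out saving any fixed fraction of $\log n$ within polynomially many rounds (Theorem 4).
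- If withdrawals follow the declared probabilities, constant redundancy allows joining cost $\frac12\log n+O(1)$, and the factor $\frac12$ is optimal (Theorem 5).

Theorems 3–5 also cover unequal probabilities of bounded ratio.

To our knowledge, no lower bound on this trade-off was known. Kim, Perrig and Tsudik [6] use its extreme point, a completely unbalanced tree. Mao, Sun, Wu and Liu [7] obtain fast joins in contributory key agreement, but relocate members in batches. The logarithmic lower bounds of Micciancio and Panjwani [8] and Anastos et al. [9] cover more general protocols. They count the total communication, including withdrawals, and so do not constrain the joining cost separately.

As in [5], cost is the number of renewed keys. This can exceed the number of transmitted messages, for example when one-way functions refresh keys at a join [10]. Logarithms have base 2.

Section II reviews the Sakai–Yamamoto scheme and fixes the model. Section III proves its exact optimality, and Section IV treats randomized schemes. Section V treats withdrawals that follow the declared probabilities.

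## II. Sakai–Yamamoto Scheme

A key tree is a binary tree whose internal nodes have two children and whose leaves are the members of a group $\mathcal G$. Member $M$ has depth $d_M$ and a declared withdrawal probability $P_M\in[P_{\min},P_{\max}]\subset(0,1]$, fixed in advance. The weight of a node is the sum of $P_M$ over the members below it. Put $\rho=P_{\max}/P_{\min}$ and $P_{\mathcal G}=\sum_M P_M$. The average normalized withdrawal cost and the entropy are

$$l=\sum_M\frac{P_M}{P_{\mathcal G}}d_M,\qquad H=-\sum_M\frac{P_M}{P_{\mathcal G}}\log\frac{P_M}{P_{\mathcal G}}.$$

For $n$ members, $l\ge H$ and $\log n-\log\rho\le H\le\log n$.

The operation Insert$(M,X)$ puts a new node in the place of node $X$, with children $X$ and $M$. A withdrawal removes a leaf and puts its sibling in the place of its parent. A *scheme* uses only these two operations. It chooses $X$ online, and it may use randomness and unlimited memory.

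The scheme proposed in [5, Algorithm 3] is the following.

**Algorithm SY.** Start with $X$ at the root, and let $M$ be the newcomer.

1. If $X$ is a leaf, or both children of $X$ have weight at most $P_M+1$, perform Insert$(M,X)$ and stop.
2. Otherwise, move $X$ to its lighter child, taking the right child in a tie, and repeat Step 1.

For sufficiently large trees built by this algorithm, [5, Theorem 5] gives

$$l<H+\frac{P_{\max}+4}{P_{\min}}+\frac1{\log\alpha}\log\frac1{P_{\min}}+O(1),\qquad \alpha=\frac{1+\sqrt5}2. \tag{1}$$

We start from a tree $T_0$ with $n\ge2$ members, which the scheme may choose. In round $t\ge1$, one member withdraws and then one joins, giving a tree $T_t$. Let $l_t$ and $H_t$ be the values of $l$ and $H$ for $T_t$. The *joining cost* $j_t$ is the depth of the newcomer in $T_t$.

For a run of $m$ rounds and a quantity $Z_t$, write $\langle Z\rangle=\frac1m\sum_{t=1}^m\mathbb E Z_t$. We use

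$$J=\langle j\rangle,\qquad r=\langle l\rangle-\langle H\rangle,\qquad \Phi(L)=\frac1m\sum_{t=1}^m\Pr\{j_t\le L\}.$$

As in (1), $l_t$ is a property of the current tree. It is the expected cost of removing a member drawn according to the declared probabilities, and it is at most the height. For equal probabilities, $l_t+1$ is also the average number of keys stored by a member. In Sections III and IV, the actual withdrawals do not follow the declared probabilities, so $\langle l\rangle$ need not be their average cost.

We give each node a binary *address* by marking the two edges below each internal node with 0 and 1. In Insert$(M,X)$, the edge to $X$ gets 0 and the edge to $M$ gets 1. A node that takes the place of another takes its address.

**Lemma 1.** The number of ones in the address of a member never increases. In particular, it never exceeds that member's joining cost.

*Proof.* At the join, the length of the address equals the joining cost. A later join can only insert a zero into it, and a withdrawal can only delete a symbol. ∎

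A scheme can also be specified by giving the members prefix-free binary *labels*. The key tree is then the code tree of the present labels, with one-child nodes suppressed. Adding a label performs an Insert, and no depth exceeds the length of the corresponding label. If a new label is lexicographically largest, its path can branch only at its ones, so the joining cost is at most their number.

## III. Exact Optimality of the Sakai–Yamamoto Scheme

In this section, all declared probabilities are equal.

A *comb* is a tree in which every internal node has a leaf child. A single leaf is a comb. The leaf depths of a comb with $c$ leaves sum to $c(c+1)/2-1$. A comb remains a comb after an insertion at its root or, if $c\ge2$, after a withdrawal.

For $n\ge2^h$, let $C(n,h)$ be the $n$-leaf tree obtained from the complete tree of depth $h$ by replacing its leaves with combs whose sizes differ by at most one. Let $l^*(n,h)$ be its average depth. For an integer $c\ge1$,

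$$l^*(2^hc,h)=h+\frac{c+1}2-\frac1c. \tag{2}$$

**Lemma 2.** Suppose that a tree has $n\ge2^h$ leaves and every subtree rooted at depth $h$ is a comb. Then its average depth is at least $l^*(n,h)$.

*Proof.* Take such a tree of least total depth. Suppose that it has a leaf of depth $d<h$. Since $n\ge2^h$, a deepest leaf then has depth at least $h+1$. Removing that leaf lowers the total depth by at least $h+2$. Inserting it at the shallow leaf raises the total by $d+2\le h+1$. The hypothesis is preserved, which contradicts minimality.

Hence there are $2^h$ combs at depth $h$. By convexity of $c(c+1)/2-1$, the total is least when their sizes differ by at most one. ∎

A tree with smaller average depth therefore contains a member whose withdrawal changes no height near the root. This leads to the following theorem. Its final step counts words with few ones, in the manner of the binomial bounds of Bentley and Saxe [11].

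**Theorem 1.** Let the declared probabilities be equal, and let $h\ge0$ be an integer with $n\ge2^{h+1}$.

(a) Some deterministic scheme has $j_t=h+1$ and $l_t=l^*(n,h)$ in every round of every withdrawal sequence.

(b) Suppose that a deterministic scheme has $l_t<l^*(n,h)$ in every round of every withdrawal sequence. Then, on some infinite withdrawal sequence, $j_t\ge h+2$ in all but at most $n^{h+1}$ rounds.

*Proof.* For (a), start from $C(n,h)$ and insert each newcomer at the root of the comb that has just lost a member.

For (b), call a join *cheap* if it costs at most $h+1$, that is, if it is made at a node of depth at most $h$. The *profile* of a tree lists the addresses of its nodes of depth at most $h$, together with the heights of their subtrees. The profile after a cheap join is determined by the previous profile and the address of the insertion.

Let $U_t$ be the tree just after the withdrawal in round $t$. Choose the first withdrawal arbitrarily, and choose the withdrawal in round $t+1$ as follows.

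*Case 1: The join in round $t$ is not cheap.* Withdraw the newcomer. Then $U_{t+1}=U_t$.

*Case 2: The join in round $t$ is cheap.* By Lemma 2, some subtree of $T_t$ rooted at depth $h$ is not a comb. Fix a longest downward path from its root. Some subtree hanging off this path has at least two leaves. Withdraw one of them. The path is untouched, so $U_{t+1}$ has the same profile as $T_t$.

Now start an auxiliary tree $V$ from $U_1$. Perform each cheap join on $V$ at the same address as in the real tree, and perform no other operation. By induction, $V$ has the profile of $U_{t+1}$ after round $t$. Its height is therefore always less than $n$.

By Lemma 1, each leaf added to $V$ has at most $h+1$ ones in its address. These addresses are prefix-free, so they remain distinct when padded with zeros to length $n-1$. The number of cheap joins is thus at most

$$\sum_{i=0}^{h+1}\binom{n-1}{i}\le n^{h+1}.\qquad ∎$$

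Theorem 1 determines the whole deterministic trade-off. Under a feasible requirement $l_t\le l_0$, the least worst-case long-run joining cost is $h+1$, where $h$ is the smallest integer with $n\ge2^{h+1}$ and $l^*(n,h)\le l_0$. If there is no such $h$, it is $\lfloor\log n\rfloor+1$, attained by refilling the vacated position in a tree of least total depth.

Algorithm SY builds and maintains exactly these extremal trees.

**Theorem 2.** Let every declared probability be $p$, let $c=\lfloor1/p\rfloor+2$, and let $n=2^hc$ for an integer $h\ge0$. If Algorithm SY builds the group from a single member, then on every subsequent withdrawal sequence it has

$$j_t=\log n-\log c+1,\qquad l_t=\log n+\frac{c+1}2-\frac1c-\log c. \tag{3}$$

Suppose that a deterministic scheme guarantees $\limsup_{m\to\infty}J\le J_0$ and $\sup_{t\ge1} l_t\le l_0$ on every withdrawal sequence. If $J_0$ and $l_0$ are at most the respective values in (3), then both equal those values.

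*Proof.* The algorithm stops at an internal node exactly when both children have at most $c-1$ leaves. Hence the first $c$ members form a comb. The next member is inserted at the root, whose children then have sizes $c$ and 1. The following $c-1$ members go to the lighter child and turn it into a second comb. Thus $c$ joins turn $C(c,0)$ into $C(2c,1)$, up to the order of children.

For $i\ge1$, the algorithm never stops at the root of $C(2^ic,i)$, and it divides the next $2^ic$ joins equally between the two children. By induction on $i$, the result is $C(2^{i+1}c,i+1)$. Therefore $T_0=C(n,h)$.

After a withdrawal, one comb has $c-1$ leaves. At each node above it, the child containing this comb is lighter, and the other child has at least $c$ leaves. The algorithm therefore reaches the root of this comb and inserts there. This restores $C(n,h)$ at cost $h+1$, and (2) gives (3).

If $l_0<l^*(n,h)$, Theorem 1(b) gives $J_0\ge h+2$, contrary to assumption. So $l_0=l^*(n,h)$. For $h\ge1$,

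$$l^*(n,h-1)-l^*(n,h)=\frac{(c-1)^2}{2c}>0,$$

and Theorem 1(b) applied to $h-1$ gives $J_0\ge h+1$. For $h=0$, this inequality is trivial. ∎

The redundancy in (3) is asymptotic to $1/(2p)$ as $p\to0$. Thus the order $1/P_{\min}$ in (1) cannot be improved.

## IV. Extension to Randomized Schemes

The withdrawals in Theorem 1 depend on the tree, so a randomized scheme might hope to avoid them. We now give withdrawal laws that ignore the tree and depend only on seniority. The declared probabilities may be unequal.

Rank the present members $1,\dots,n$ from oldest to youngest, with the initial members in any fixed order. Choose integers $n=a_0>a_1>\dots>a_b\ge1$, and define blocks of ranks

$$B_x=\{a_{x+1}+1,\dots,a_x\},\qquad n_x=|B_x|,\qquad 0\le x<b.$$

Under the *seniority law* for these blocks, the member of rank $R_t$ withdraws in round $t$. The $R_t$ are independent of each other and of the scheme's random choices. Their common distribution is given by

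$$u_k:=\Pr\{R_t\le k\}=\begin{cases}n^{-2x},&k\in B_x,\\0,&k\le a_b.\end{cases} \tag{4}$$

Thus the withdrawing member is the oldest of some block, and older blocks are chosen much less often.

The tree *induced* on a set of members is the tree left when all others withdraw. Neither operation changes the tree induced on members who stay. For $1\le i<k\le n$, let $d(k|i)$ be the depth of member $k$ in the tree induced on $\{1,\dots,i\}\cup\{k\}$. Equivalently, $d(k|i)$ counts the ancestors of $k$ whose other subtree contains a member of rank at most $i$. It is at least 1 and nondecreasing in $i$. Writing $d_t$ for its value in $T_t$, we have $j_t=d_t(n|n-1)$.

The idea of the proof is as follows. Under (4), each block is renewed many times while the older blocks stand still. Its members therefore attach to the older members in nearly the same way, much as in a conditionally identically distributed sequence [12]. Follow a newcomer of joining cost $L$ as it ages. Its depth relative to older members can drop fewer than $L$ times, so it crosses one of the first $L$ blocks without a drop. Members for which this happens lie on a few combs, which must then be long.

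The next lemma makes the first part of this argument precise.

**Lemma 3.** Consider any scheme under a seniority law, with $m\ge n^{2b}$. Let $L_0,\dots,L_b$ be integers with $L_b\le0$. In each tree $T_t$, define

$$S_x=\{k\in B_x:\ d(k|k-1)\le L_x,\ \ d(k|a_{x+1})>L_{x+1}\}.$$

Then

$$\Phi(L_0)\le\sum_{x=0}^{b-1}\frac{\langle|S_x|\rangle}{n_x}+\frac2n. \tag{5}$$

*Proof.* Put

$$g_t(k,i,L)=\Pr\{d_t(k|i)\le L\},\qquad G(k,i,L)=\frac1m\sum_{t=1}^m g_t(k,i,L).$$

Let $a_b<k<n$ and $1\le i<k$. A withdrawal lowers all larger ranks by one. Hence:

- If $R_{t+1}>k$, then $d_{t+1}(k|i)=d_t(k|i)$.
- If $i<R_{t+1}\le k$, then $d_{t+1}(k|i)=d_t(k+1|i)$.
- If $R_{t+1}\le k$, then $d_{t+1}(k|k-1)\le d_t(k+1|k)$.

Since $R_{t+1}$ is independent of the ranked tree $T_t$, it follows that

$$g_{t+1}(k,k-1,L)\ge(1-u_k)\,g_t(k,k-1,L)+u_k\,g_t(k+1,k,L),$$

$$g_{t+1}(k,i,L)\ge(1-u_k)\,g_t(k,i,L)+(u_k-u_i)\,g_t(k+1,i,L).$$

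Sum over $t=1,\dots,m$ and use $0\le g_t\le1$. This gives

$$G(k+1,k,L)\le G(k,k-1,L)+\frac1{mu_k}, \tag{6}$$

$$G(k+1,i,L)\le G(k,i,L)+\frac{u_i}{u_k}+\frac1{mu_k}. \tag{7}$$

For $k\in B_x$ and $i=a_{x+1}$, each fraction in (6) and (7) is at most $n^{-2}$.

Let $\phi_0=G(n,n-1,L_0)=\Phi(L_0)$, and let $\phi_x=G(a_x+1,a_x,L_x)$ for $1\le x\le b$. Since $L_b\le0$, we have $\phi_b=0$.

Fix $k\in B_x$ and write $a=a_{x+1}$. Apply (6) at ranks $k,\dots,\min\{a_x,n-1\}$, and apply (7) with $i=a$ at ranks $a+1,\dots,k-1$. We obtain

$$\phi_x\le G(k,k-1,L_x)+\frac{a_x-k+1}{n^2},\qquad G(k,a,L_{x+1})\le \phi_{x+1}+\frac{2(k-a-1)}{n^2}.$$

The definition of $S_x$ gives

$$G(k,k-1,L_x)\le G(k,a,L_{x+1})+\langle\mathbf 1\{k\in S_x\}\rangle.$$

Combining these three inequalities and averaging over $k\in B_x$ yields

$$\phi_x\le \phi_{x+1}+\frac{\langle|S_x|\rangle}{n_x}+\frac{2n_x}{n^2}.$$

Summation over $x$ proves (5). ∎

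Next, we show that few members of $S_x$ can be shallow.

**Lemma 4.** Fix a tree with ranked members, integers $a\ge1$ and $1\le\delta\le\lambda$, and a real $D\ge\delta$. The number of members $k>a$ with $d(k|a)=\delta$, $d(k|k-1)\le\lambda$ and $d_k\le D$ is at most

$$2^{\delta-1}\sum_{i=1}^{\lambda-\delta+1}\binom{\lfloor D\rfloor-\delta+1}{i}. \tag{8}$$

In particular, for $\lambda=\delta$ it is at most $2^{\delta-1}(D-\delta+1)$.

*Proof.* Call an internal node *senior* if both of its subtrees contain a member of rank at most $a$. For this proof, mark the edge from each internal node toward its oldest descendant member with 0, and the other edge with 1.

Let $k$ be as in the statement. Every senior ancestor of $k$ is counted in $d(k|a)$. All counted ancestors are senior except the lowest, whose subtree containing $k$ has no member of rank at most $a$. Hence $k$ has exactly $\delta-1$ senior ancestors.

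Split the marks on the path to $k$ into a word $v$, read at senior nodes, and a word $v'$, read at the other nodes. Then $v$ has length $\delta-1$, and $v'$ has length at most $\lfloor D\rfloor-\delta+1$. Pad $v'$ with zeros to this length.

The lowest ancestor counted in $d(k|a)$ contributes a one to $v'$. Every one in $v'$ comes from a non-senior ancestor whose other subtree contains a member older than $k$. These ancestors and the $\delta-1$ senior ones are all counted in $d(k|k-1)$. Thus $v'$ has between 1 and $\lambda-\delta+1$ ones.

Finally, $(v,v')$ determines $k$: descend from the root, reading $v$ at senior nodes and $v'$ elsewhere, until a leaf is reached. The number of possible pairs is at most (8). ∎

The redundancy limits the number of deep members. Define

$$e_M=\max\{d_M-\log n,0\},\qquad Q=\rho(r+\rho).$$

Then $Q\ge1$, and $Q=r+1$ for equal declared probabilities.

**Lemma 5.** Every scheme satisfies $\left\langle\frac1n\sum_M e_M\right\rangle\le Q$.

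*Proof.* Since $\max\{y,0\}\le2^y$, we have $e_M\le d_M-\log n+n2^{-d_M}$. Also, $1/(\rho n)\le P_M/P_{\mathcal G}\le\rho/n$ and $\sum_M2^{-d_M}=1$. Hence every key tree satisfies

$$\frac1{\rho n}\sum_Me_M\le\sum_M\frac{P_M}{P_{\mathcal G}}e_M\le l-\log n+\rho\le l-H+\rho.$$

Averaging proves the lemma. ∎

Combining the three lemmas gives our main lower bound.

**Theorem 3.** Let $n\ge32$, $b=\lfloor\log n\rfloor$ and $n_x=\lceil\frac n6(\frac45)^x\rceil$. Under this seniority law, with $m\ge n^{2b}$, every randomized scheme satisfies

$$\Phi(L)\le\sqrt{Q\,2^{L+9}/n}\quad\text{for all real }L, \tag{9}$$

and

$$J\ge\log n-\log Q-12. \tag{10}$$

*Proof.* The blocks exist because $\sum_xn_x<5n/6+\log n<n$.

It suffices to prove (9) for integers $L$ with $1\le L<\log n-9$. Put $w=\log n-L+1$, so that $10<w\le\log n$. Apply Lemma 3 with $L_x=L-x$. Every $k\in S_x$ then has

$$d(k|a_{x+1})=d(k|k-1)=L-x.$$

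In particular, $S_x$ is empty for $x\ge L$.

Let $z>0$ be a parameter, and put $z_x=zn/n_x$. By Lemma 4, at most $n2^{-w-x}(w+x+z_x)$ members of $S_x$ have depth at most $\log n+z_x$. The remaining members number at most $\sum_{k\in B_x}e_k/z_x$. The blocks are disjoint, so

$$\sum_x\frac{|S_x|}{n_x}\le2^{-w}\sum_x2^{-x}\left[(w+x)\frac n{n_x}+z\Big(\frac n{n_x}\Big)^2\right]+\frac1{zn}\sum_Me_M.$$

We have $n/n_x\le6(5/4)^x$, and

$$6\sum_{x\ge0}(w+x)\Big(\frac58\Big)^x=16w+\frac{80}3,\qquad 36\sum_{x\ge0}\Big(\frac{25}{32}\Big)^x<165.$$

Since $2/n\le2\cdot2^{-w}$, Lemmas 3 and 5 give

$$\Phi(L)\le2^{-w}(16w+29+165z)+\frac Qz.$$

Choose $z=\sqrt{Q2^w/165}$. For $w\ge10$, we have $(16w+29)2^{-w/2}<6$. Also $2\sqrt{165}<26$ and $Q\ge1$. Therefore $\Phi(L)\le32\sqrt{Q2^{-w}}$, which is (9).

With $\Lambda=\log(n/Q)-9$, inequality (9) reads $\Phi(L)\le2^{(L-\Lambda)/2}$. Hence

$$\Lambda-J\le\langle\max\{\Lambda-j,0\}\rangle=\int_{-\infty}^{\Lambda}\Phi(L)\,dL\le\frac2{\ln2}<3,$$

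which proves (10). ∎

For fixed $\rho$, the bound (10) is tight up to an additive constant. Given $4\le r_0\le n$, use the scheme of Theorem 1(a) with $h=\lceil\log(n/r_0)\rceil$. Every depth is less than $h+n/2^h\le\log n+r_0$. Thus $r\le r_0+\log\rho$, while every join costs less than $\log n-\log r_0+2$.

The number of rounds in Theorem 3 is also necessary, up to the constant in the exponent. Take equal declared probabilities, and put $D=\lceil n^{1/4}\rceil$ and $s=\lfloor\frac12\log n\rfloor$. Label the initial members with 0 followed by distinct words of length $\lceil\log n\rceil$. Label the newcomers with 1 followed by the words of length $D$ with $s$ ones, in lexicographic order. This scheme can run for $\binom Ds=n^{(1/8-o(1))\log n}$ rounds. Under any withdrawals, it has $J\le\frac12\log n+1$ and $r=O(n^{1/4})$, whereas (10) would require $J\ge\frac34\log n-O(1)$.

When the redundancy is small, however, polynomially many rounds suffice to fix the leading term.

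**Theorem 4.** Let $0<\varepsilon<1$, $b=\lceil\log_{3/2}(1/\varepsilon)\rceil$, $n>2b$ and $n_x=\lceil n/(2b)\rceil$. Under this seniority law, with $m\ge n^{2b}$, every randomized scheme satisfies

$$\Phi\big((1-\varepsilon)\log n\big)\le\frac{20bQ}{\varepsilon\log n}+11b^2n^{-\varepsilon/16}.$$

*Proof.* See the Appendix. ∎

Thus, if $\varepsilon$ and $\rho$ are fixed and $r=o(\log n)$, the expected fraction of joins that cost at most $(1-\varepsilon)\log n$ tends to zero.

## V. Withdrawals That Follow the Declared Probabilities

We now assume that, in each round and conditionally on the past, member $M$ withdraws with probability $P_M/P_{\mathcal G}$. Then $l_t$ is the expected cost of the next withdrawal.

Lemma 1 turns this case into coding with unequal letter costs, for which the entropy bound and the code construction used below are classical [13], [14]. Filling a tree from left to right is also familiar from append-only hash trees [15].

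For $\theta>0$, let $\kappa=\kappa(\theta)$ be the positive solution of

$$2^{-1/\kappa}+2^{-(1+\theta)/\kappa}=1. \tag{11}$$

**Theorem 5.** Suppose that withdrawals follow the declared probabilities, and let $\theta>0$. Below, $o(1)$ tends to zero as $m\to\infty$ with $n$ and $\theta$ fixed.

(a) Every randomized scheme satisfies $\langle l\rangle+\theta J\ge\kappa\langle H\rangle-\theta n^2/m$.

(b) Some deterministic scheme satisfies $\langle l\rangle+\theta J\le\kappa\log n+3+2\theta+o(1)$.

(c) Some deterministic scheme satisfies both $J\le\frac12\lceil\log n\rceil+1+o(1)$ and $\langle l\rangle\le\lceil\log n\rceil+2+o(1)$.

*Proof.* Let $\nu_M$ be the number of ones in the address of $M$. By (11), the numbers $2^{-(d_M+\theta\nu_M)/\kappa}$ sum to one over the leaves. Nonnegativity of relative entropy gives, in $T_t$,

$$l_t+\theta\sum_M\frac{P_M}{P_{\mathcal G}}\nu_M\ge\kappa H_t. \tag{12}$$

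The sum in (12) is the conditional expectation of $\nu_M$ for the member who withdraws in round $t+1$. The members who withdraw in rounds $2,\dots,m+1$ are distinct. By Lemma 1, their values of $\nu_M$ total at most $n^2+\sum_{t=1}^mj_t$, where $n^2$ covers the initial members. Averaging (12) proves (a).

For the upper bounds, fix prefix-free words $w_1,\dots,w_n$ in lexicographic order. Write $|w|$ for the length of a word and $\nu(w)$ for its number of ones. Label the initial members by their addresses, and divide the joins into batches of $n$. Before each batch, prepend 0 to all present labels, which does not change the key tree. Give the $i$th newcomer of the batch the label $1w_i$.

This label is lexicographically largest, so the join costs at most $1+\nu(w_i)$. The total cost of the withdrawals is at most the total number of symbols ever written into labels. Each batch prepends at most $n$ zeros. Therefore

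$$J\le1+\frac1n\sum_i\nu(w_i)+o(1),\qquad \langle l\rangle\le2+\frac1n\sum_i|w_i|+o(1). \tag{13}$$

For (b), give a word $w$ the cost $|w|+\theta\nu(w)$. Consider the words whose cost is at least $\kappa\log n$ but whose proper prefixes all cost less than $\kappa\log n$. They form a complete prefix code, and each costs less than $\kappa\log n+1+\theta$. By (11), their values of $2^{-\mathrm{cost}/\kappa}$ sum to one. Each value is at most $1/n$, so there are at least $n$ such words. Use any $n$ of them in (13).

For (c), use the binary expansions of $0,\dots,n-1$ with $\lceil\log n\rceil$ digits. In each position, at most half of these words have a one. ∎

For $\theta=1$, equation (11) gives $\kappa=1/\log\alpha\approx1.44$. Hence, for fixed $\rho$, the least long-run value of $J+\langle l\rangle$ is $(\log n)/\log\alpha+O(1)$.

For small $\theta$, implicit differentiation gives $\kappa=1+\theta/2+O(\theta^2)$. Part (a) then yields

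$$J\ge\Big(\frac12-O(\theta)\Big)\langle H\rangle-\frac r\theta-\frac{n^2}m.$$

For fixed $\rho$, the factor $\frac12$ in (c) is therefore optimal among schemes with $r=o(\log n)$.

Table I compares Algorithm SY with the limits proved in this paper.

**Table I.** Long-run costs for a fixed common declared probability $p$, with $c=\lfloor1/p\rfloor+2$ and large $n=2^hc$.

| Withdrawals | Quantity | Algorithm SY | Best scheme |
|---|---|---|---|
| Worst case, deterministic schemes | $J$, at the same bound on $l_t$ | $\log(n/c)+1$ | $\log(n/c)+1$ |
| Seniority law of Theorem 3 | $J$, at the same redundancy | $\log(n/c)+1$ | at least $\log(n/c)-12$ |
| Uniformly random | $J$, with $r=o(\log n)$ | $\log n-O(1)$ | $(\frac12+o(1))\log n$ |
| Uniformly random | $J+\langle l\rangle$ | $2\log n+O(1)$ | $(\log n)/\log\alpha+O(1)$ |

## Appendix

### A. The proof of Theorem 4

The blocks exist because $\sum_xn_x<n/2+b<n$. Put

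$$y_x=(3/2)^x\varepsilon\log n,\qquad L_x=\lfloor\log n-y_x\rfloor,\qquad z=y_0/10,\qquad D=\log n+z.$$

The choice of $b$ gives $L_b\le0$, so Lemma 3 applies.

A member $k\in S_x$ has $d(k|a_{x+1})=\delta$ for some $\delta\ge1$ with $L_{x+1}<\delta\le L_x$. For nonnegative integers $N$ and $s$,

$$\sum_{i\le s}\binom Ni\le2^s\sum_i\binom Ni2^{-i}=2^s(3/2)^N.$$

By Lemma 4 with $\lambda=L_x$, each $\delta$ therefore accounts for at most $2^{L_x}(3/2)^{D-\delta+1}$ members of $S_x$ of depth at most $D$. The sum over $\delta>L_{x+1}$ is at most $3\cdot2^{L_x}(3/2)^{D-L_{x+1}}$.

Now $2^{L_x}\le n2^{-y_x}$, and

$$D-L_{x+1}<z+y_{x+1}+1\le1.6\,y_x+1.$$

Since $1.6\log(3/2)<15/16$, the number of members of $S_x$ of depth at most $D$ is at most

$$4.5\,n\,2^{-y_x/16}\le4.5\,n^{1-\varepsilon/16}.$$

By Lemma 5, the average number of members of the whole tree with depth greater than $D$ is at most $nQ/z$. The sets $S_x$ are disjoint and $n_x\ge n/(2b)$. Hence (5) gives

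$$\Phi(L_0)\le\frac{2b}n\left(4.5\,b\,n^{1-\varepsilon/16}+\frac{nQ}z\right)+\frac2n\le11b^2n^{-\varepsilon/16}+\frac{20bQ}{\varepsilon\log n}.$$

Joining costs are integers, so $\Phi(L_0)=\Phi((1-\varepsilon)\log n)$. ∎
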